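# Oscillation Regimes of the Unrestricted Exchange Algorithm for Designs with Bounded Density

Claude

*Autonomous unpublished manuscript*

## Preface

An observational network can be revised by moving all its stations at once to the sites that currently look most informative. Fedorov (1986) proposed this procedure and warned that it may oscillate. This paper asks what the oscillations can look like.

For smooth homogeneous criteria with nondegenerate curvature, and for problems without ties or singular designs, there are two cases. If the square of the criterion is a quadratic form, every limiting regime has period one or two. For every other such criterion, two steps of the procedure reproduce, on a suitable problem, any prescribed continuously differentiable map of an interval into its interior.

The D-criterion belongs to the first case with two parameters and to the second with three or more. Under this criterion, chaos occurs in polynomial regression of each degree above one with a suitable density bound. It also occurs for a linear trend with a uniform bound on a suitable plane region.

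## 1. Introduction

Fedorov (1986) gave two exchange procedures for designs whose measure is bounded from above. In the first, the exchanged mass tends to zero, and he gave a convergence theorem. In the second, his Algorithm 2, the exchanged mass is unrestricted. He left its convergence unproved and noted that oscillations are possible. We study which oscillations occur and how this depends on the optimality criterion.

Two examples show what is at issue. Take the D-criterion and regressors $f(x)=x\in R^m$. A step of the procedure then selects the sites at which the current network has the largest prediction variance. By the *group* $u=(u_1,\dots,u_m)$ we mean a unit mass of sites, spread uniformly over small equal balls around the points $(\pm\sqrt{u_1},\dots,\pm\sqrt{u_m})$. If the network is the group $u$, the variance on the group $v$ is close to $\sum v_i/u_i$.

**Example 1.** With the groups $(1,\varepsilon)$ and $(\varepsilon,1)$, where $0<\varepsilon<1$, the network alternates between the two.

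**Example 2.** Take the groups $(1,2,4)$, $(4,1,2)$ and $(2,4,1)$. When the network is the first group, the three variances are close to $3$, $5$ and $4.25$. By symmetry, the network runs through a cycle of length three.

Consider now the general model
$$y_i=\vartheta^Tf(x_i)+\varepsilon_i,\qquad \vartheta\in R^m,\quad m\ge2,$$
with uncorrelated errors of unit variance. A design is a measure $\xi$ on $X$ such that
$$\xi(X)=1,\qquad \xi(dx)\le\Psi(dx),\qquad \Psi(X)=Q>1. \tag{1}$$
Its information matrix is $M(\xi)=\int z(x)\,\xi(dx)$, where $z=ff^T$. We call $(X,f,\Psi)$ a *problem*. A concave criterion $\phi[M(\xi)]$ is to be maximized. Write
$$\langle A,B\rangle=\operatorname{tr}AB,\qquad W_M=\nabla\phi(M),\qquad d(x,M)=\langle W_M,z(x)\rangle .$$

**Algorithm.**

*Step a.* The design $\xi_s$ is the restriction of $\Psi$ to a network $X_s$, and $M_s=M(\xi_s)$. Choose $D_s\subset X_s$ and $E_s\subset X\setminus X_s$, of equal but otherwise arbitrary measure, to maximize
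$$\int_{E_s}d(x,M_s)\,\Psi(dx)-\int_{D_s}d(x,M_s)\,\Psi(dx).$$

*Step b.* Put $X_{s+1}=(X_s\setminus D_s)\cup E_s$.

In the absence of ties, $X_{s+1}=S(M_s)$ and $M_{s+1}=T(M_s)$, where
$$S(M)=\{x:d(x,M)>c\},\qquad T(M)=\int_{S(M)}z\,d\Psi , \tag{2}$$
and the threshold $c$ makes $\Psi(S(M))=1$. This is the method of Frank and Wolfe (1956) with unit steps. Its fixed points are the optimal designs (Wynn, 1982; Fedorov, 1986).

Exchange procedures for (1) were treated further by Fedorov (1989). The same design problem now appears in subsampling (Pronzato and Wang, 2020; Glemser and Schwabe, 2023; Yang et al., 2026). The opposite iteration, which retains the points of smallest Mahalanobis distance, is monotone (Rousseeuw and Van Driessen, 1999). Cycles and chaos are known for other optimization methods (Pronzato, Wynn and Zhigljavsky, 2000; Bruin et al., 2014). The closest positive result is that symmetric threshold networks have period at most two (Goles and Olivos, 1980; Poljak and Sůra, 1983), and Theorem 1 borrows their potential argument. I know of no earlier description of the regimes of (2).

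Section 2 lists the assumptions and treats criteria with a quadratic square. Section 3 builds a prescribed regime near a suitable cycle of length two. Section 4 finds such a cycle for every remaining criterion. Section 5 deals with standard regression models.

## 2. Criteria with a Quadratic Square

The following assumptions are used throughout:

a) $X\subset R^l$ is compact, $f$ is continuous, and $1<Q<\infty$;

b) $\Psi\{x:f^T(x)Wf(x)=c\}=0$ for every $c$ and every positive definite $W$;

c) every design has a nonsingular information matrix;

d) on positive definite matrices, $\phi$ is positive, of class $C^3$ and homogeneous of degree one, and $W_M$ is positive definite;

e) the form $H_M=-\nabla^2\phi(M)$ satisfies $H_M(a,a)>0$ unless $a$ is a multiple of $M$.

Assumptions (d) and (e) hold for Kiefer's criteria $(m^{-1}\operatorname{tr}M^p)^{1/p}$ with $-\infty<p<1$. These include the A-criterion ($p=-1$) and the D-criterion $(\det M)^{1/m}$ ($p=0$).

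Homogeneity gives $\langle W_M,M\rangle=\phi(M)$ and $H_M(M,\cdot)=0$. Together with (e), it gives
$$\langle W_A,B\rangle\ge\phi(B),\quad\text{with equality only for proportional }A,B. \tag{3}$$
The set $\mathcal M$ of information matrices is convex and compact. Let $\phi^*$ be the maximum of $\phi$ on it.

We say that problems $(X_n,f_n,\Psi_n)$ *converge* to $(X,f,\Psi)$ if the images of $\Psi_n$ under $f_n$ are carried by a common bounded set and converge weakly to the image of $\Psi$ under $f$.

**Lemma 1.** *The matrix $T(M)$ is the only maximizer of $\langle W_M,\cdot\rangle$ on $\mathcal M$. If problems satisfying (a) and (b) converge to the given one, and $M_n\to M$ with $M$ positive definite, then $T_n(M_n)\to T(M)$. In particular, $T$ is continuous.*

*Proof.* Let $\xi'$ be the restriction of $\Psi$ to $S(M)$. For any design $\xi$,
$$\langle W_M,M(\xi')-M(\xi)\rangle=\int|d(x,M)-c|\;|\xi'-\xi|(dx).$$
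By (b), this is positive unless $\xi=\xi'$.

For the second statement, pass to the image measures and to any subsequence along which the thresholds $c_n$ converge, say to $c$. The indicators of $\{d(x,M_n)>c_n\}$ converge locally uniformly outside the null set $\{d(x,M)=c\}$. Weak convergence then shows that $\{d(x,M)>c\}$ has measure one and that $T_n(M_n)\to T(M)$. ∎

**Theorem 1.** *Let (a)–(e) hold and let $\phi^2$ be a quadratic form. Then, from any initial network, $M_{s+2}-M_s\to0$, and every limit point $M$ satisfies $T^2(M)=M$. Moreover,*
$$\liminf_{s\to\infty}\ \phi\Big[\tfrac12(M_s+M_{s+1})\Big]\ge\tfrac12\phi^*. \tag{4}$$

*Proof.* Write $\phi^2(M)=\Lambda(M,M)$ with $\Lambda$ symmetric and bilinear. Then $\langle W_M,\cdot\rangle=\Lambda(M,\cdot)/\phi(M)$, so $T(M)$ is the only maximizer of $\Lambda(M,\cdot)$ on $\mathcal M$. Hence
$$\Lambda(M_s,M_{s+1})\ge\Lambda(M_s,M_{s-1})=\Lambda(M_{s-1},M_s),$$
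and these numbers increase to a limit $\lambda$.

Let $M$ be a limit point and put $M'=T(M)$. By continuity,
$$\Lambda(M',M)=\lambda=\Lambda(M',T(M')).$$
Uniqueness of the maximizer gives $M=T(M')$. Compactness now gives $M_{s+2}-M_s\to0$.

Put $\bar M=(M+M')/2$. By (3), for every $P\in\mathcal M$,
$$\phi(\bar M)\phi(P)\le\Lambda(\bar M,P)\le\lambda .$$
On the other hand, $\phi^2(\bar M)=[\phi^2(M)+\phi^2(M')+2\lambda]/4\ge\lambda/2$. Thus $\phi(P)\le2\phi(\bar M)$, which proves (4). ∎

**Note 1.** Among Kiefer's criteria, Theorem 1 applies only to the D-criterion with $m=2$. To see this, evaluate $\phi^2$ at $\operatorname{diag}(t,1,\dots,1)$. For $p=0$ it equals $t^{2/m}$. For $0<p<1$ its derivative is unbounded at zero, and for $p<0$ it is bounded and nonconstant. There is, however, a criterion satisfying the theorem for every $m$, namely $\phi^2=(\operatorname{tr}M)^2-\operatorname{tr}M^2$.

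**Note 2.** The constant in (4) is sharp. The group $(1-\varepsilon,1-\varepsilon)$ can be added to Example 1 without disturbing the cycle, and the ratio in (4) then tends to $1/2$ as $\varepsilon\to0$.

For the D-criterion with $m=3$, no positive constant is valid. Take the groups $(1,\varepsilon,1)$, $(\varepsilon,1,1)$ and $(\frac12,\frac12,\frac1{4\varepsilon})$. The first two form a cycle, while the third has determinant close to $1/(16\varepsilon)$.

## 3. Construction of a Prescribed Regime

Let $g:[-1,1]\to(-1,1)$ be continuously differentiable. We say that a problem *reproduces* $g$ if there is an arc $A(t)\in\mathcal M$, $|t|\le1$, along which some linear functional strictly increases, such that:

- $T^2(A(t))=A(g(t))$;
- the image of the arc under $T$ is disjoint from the arc;
- $T^2$ maps a neighbourhood of the arc into the arc.

The last property means that every nearby initial network enters the regime within two steps.

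In this section, $X$ is a finite union of disjoint closed intervals, $f$ is polynomial and nonconstant on each of them, and $\Psi$ has a continuous density $\psi\ge0$. Assumption (b) then holds automatically.

Let $T(A)=B$ and $T(B)=A$. Fix thresholds $c_A,c_B$ defining $S(A),S(B)$, and put
$$\Gamma_A=\{x:d(x,A)=c_A\},\qquad \Gamma_B=\{x:d(x,B)=c_B\}.$$
We call this cycle *folded* if the following conditions hold.

**F1.** The sets $\Gamma_A$ and $\Gamma_B$ do not meet $\operatorname{supp}\psi$.

**F2.** The density is positive on closed intervals $J_1\subset S(B)\setminus S(A)$ and $J_2\subset S(A)\setminus S(B)$. On each of them, the vectors $(1,z(x))$ span the same space $Z$ as on all of $X$.

**F3.** There are interior points $p_0,p_1,p_2\in\Gamma_A\setminus\Gamma_B$ and $q_0,q_1\in\Gamma_B\setminus\Gamma_A$, which are simple roots of the respective equations, such that
$$H_A(a_1,b)\,H_A(a_2,b)>0,\qquad H_B(a_1,b)\,H_B(a_2,b)<0, \tag{5}$$
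where $a_i=z(p_i)-z(p_0)$ and $b=z(q_1)-z(q_0)$.

Condition (5) says that a disturbance $b$ returns after two steps with opposite signs through $a_1$ and through $a_2$. We use one of these channels where $g$ increases and the other where it decreases.

**Theorem 2.** *Let a problem of this form satisfy (a)–(e) and have a folded cycle. Then, for every $g$ as above, there are continuous densities $\psi'\ge0$, arbitrarily close to $\psi$ in $L^1$, for which the problem satisfies (a)–(c) and reproduces $g$. On $\operatorname{supp}\psi$, the networks of the regime coincide alternately with $S(A)$ and $S(B)$. If $\psi$ is positive on an interval outside $S(A)\cup S(B)$, the value of $Q$ can be preserved.*

*Proof.* Choose small disjoint closed intervals $P_i$ around $p_i$ and $R_j$ around $q_j$, all outside $\operatorname{supp}\psi$. Say that a pair $(M,c)$ *selects* $x$ if $d(x,M)>c$. By F1 and F3:

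- on $\operatorname{supp}\psi\cup R_0\cup R_1$, every pair near $(A,c_A)$ makes the same selection as $(A,c_A)$;
- on $\operatorname{supp}\psi\cup P_0\cup P_1\cup P_2$, every pair near $(B,c_B)$ makes the same selection as $(B,c_B)$.

We shall add mass $O(\varepsilon)$ on these five intervals. The neighbourhoods of $A$ and $B$ and the implied constants do not depend on $\varepsilon$. By the *moments* of a set we mean the integral of $(1,z)$ over it.

*Mass near $q_0,q_1$.* Put $q_j(u)=q_j\pm u$, choosing the signs so that $d(q_1(u),B)$ decreases and $d(q_0(u),B)$ increases in $u$. By the implicit function theorem, the equation
$$d(q_1(\tau),M)=d(q_0(\tau),M) \tag{6}$$
defines a $C^1$ function $\tau(M)$ near $B$, with
$$\tau(B)=0,\qquad \tau'(B)[a]=-H_B(a,b)/k,\quad k>0. \tag{7}$$

Give both points $q_j(u)$ the density $\chi(u/\varepsilon)$, where $\chi\ge0$ is continuous, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $M$ near $B$, take the common value in (6) as the threshold. It selects $q_1(u)$ for $u<\tau(M)$ and $q_0(u)$ for $u>\tau(M)$. The selected mass is therefore independent of $M$. If $|\tau(M)|\le\varepsilon$, the matrix of the selected set is a constant plus $\tilde A(\tau(M))$, where
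$$\tilde A(t)=A+\int_0^t\big[z(q_1(u))-z(q_0(u))\big]\,du .$$
Note that $\tilde A'(0)=b$.

*Mass near $p_0,p_1,p_2$.* The derivative of $d(p_i,\tilde A(t))$ at $t=0$ is $-H_A(z(p_i),b)$. By the first inequality in (5), some number $\gamma$ strictly separates the value for $i=0$ from both values for $i=1,2$.

Put $c(t)=c_A+\gamma t$, and let $p_i(t)$ be the root of $d(x,\tilde A(t))=c(t)$ near $p_i$. These roots are $C^1$ functions with $p_i'(0)\ne0$. For small $u$ and $t$, the expression
$$d(p_i(u),\tilde A(t))-c(t)$$
vanishes at $t=u$. Its derivative in $t$ has a fixed sign $\sigma$ for $i=1,2$, and the sign $-\sigma$ for $i=0$. Hence $(\tilde A(t),c(t))$ selects $p_1(u)$ and $p_2(u)$ exactly when $\sigma(t-u)>0$, and it selects $p_0(u)$ exactly when $\sigma(t-u)<0$.

Place the mass $\kappa_i(u)\,du$ at $p_i(u)$ for $|u|\le2\varepsilon$, where $\kappa_0=\kappa_1+\kappa_2$. The selected mass is then independent of $t$, and the matrix of the selected set has derivative
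$$\sigma\big[\kappa_1(t)a_1(t)+\kappa_2(t)a_2(t)\big],\qquad a_i(t)=z(p_i(t))-z(p_0(t)). \tag{8}$$

*Choice of $\kappa_1,\kappa_2$.* Put $r_i(t,M)=\sigma\,\tau'(M)[a_i(t)]$. By (7) and the second inequality in (5), we may number the points so that $r_1>0>r_2$ near $(0,B)$, with both functions bounded away from zero.

Extend $g$ to a $C^1$ function on $R$ with $g'=0$ outside $[-2,2]$, and put $G(t)=\varepsilon g(t/\varepsilon)$. Since $\tau'(B)[a_1]\ne0$, there is a matrix $\tilde B(0)=B+O(\varepsilon)a_1$ with $\tau(\tilde B(0))=G(0)$. Let $\tilde B(t)$ solve the differential equation whose right-hand side is (8) with
$$\kappa_1(t)=\frac{\max\{G'(t),0\}}{r_1(t,\tilde B(t))},\qquad
\kappa_2(t)=\frac{\min\{G'(t),0\}}{r_2(t,\tilde B(t))}.$$
The right-hand side is continuous and bounded uniformly in $\varepsilon$. For small $\varepsilon$, Peano's theorem gives a solution on $[-2\varepsilon,2\varepsilon]$, and $\tilde B(t)=B+O(\varepsilon)$.

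The functions $\kappa_i$ are nonnegative, continuous and uniformly bounded, and they vanish at $\pm2\varepsilon$. Thus the added density is continuous and has mass $O(\varepsilon)$. The derivative of $\tau(\tilde B(t))$ is $\kappa_1r_1+\kappa_2r_2=G'$, so
$$\tau(\tilde B(t))=G(t). \tag{9}$$

*Correction of the moments.* With the added mass, the two families of selected sets have moments
$$\big(1,\tilde A(\tau(M))\big)+e_1\qquad\text{and}\qquad\big(1,\tilde B(t)\big)+e_2 .$$
The errors $e_1,e_2\in Z$ are $O(\varepsilon)$ and do not depend on $M$ or $t$.

By F2, the map $h\mapsto\int(1,z)h\,dx$ sends the continuous functions supported inside $J_i$ onto $Z$. Using a fixed linear right inverse, add to $\psi$ a function on $J_i$ with moments $-e_i$ and uniform norm $O(\varepsilon)$. The density stays nonnegative. Each $J_i$ is selected in its own family only, so both errors are removed. If $\psi$ is positive on an interval outside both networks, a third correction there restores $Q$.

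For the resulting density $\psi'$, the selected sets have mass one. Therefore
$$T(\tilde A(t))=\tilde B(t)\quad(|t|\le\varepsilon),\qquad
T(M)=\tilde A(\tau(M))\quad(M\text{ near }B,\ |\tau(M)|\le\varepsilon).$$
Put $A(t)=\tilde A(\varepsilon t)$. By (9), $T^2(A(t))=A(g(t))$. The functional $\langle b,\cdot\rangle$ increases along this arc. The arc and its image are disjoint because $A\neq B$. Since $|G|<\varepsilon$ on $[-\varepsilon,\varepsilon]$ and $T$ is continuous, $T^2$ maps a neighbourhood of the arc into the arc.

Finally, every design under $\psi'$ is within $O(\varepsilon)$ in total variation of a design under $\psi$. Hence (c) is preserved. ∎

## 4. Characterization of the Criteria

**Theorem 3.** *Let $\phi$ satisfy (d) and (e), and suppose that $\phi^2$ is not a quadratic form. Let $g:[-1,1]\to(-1,1)$ be continuously differentiable, and let $Q>1$ and $\delta_0>0$. Then some problem satisfying (a)–(c), with a continuous density of total mass $Q$, reproduces $g$. Every step of this regime exchanges a mass smaller than $\delta_0$.*

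A map $g$ with an orbit of period two gives a cycle of length four. Theorems 1 and 3 therefore have the following consequence.

**Corollary 1.** *For a criterion satisfying (d) and (e), cycles longer than two are absent from all problems satisfying (a)–(c) if and only if $\phi^2$ is a quadratic form.*

Two lemmas supply the signs in (5). Let $L_M$ be the space of symmetric matrices $a$ with $\langle W_M,a\rangle=0$. Its dimension is at least two. The first lemma uses the classical idea that quadrics are characterized by a vanishing cubic form (see Nomizu and Sasaki, 1994).

**Lemma 2.** *If $\phi^2$ is not a quadratic form, there is a positive definite $A$, and there are matrices $B\ne A$ arbitrarily close to it, such that $\phi(A)=\phi(B)=1$ and the forms $H_A,H_B$ are linearly independent on $L_A\times L_B$.*

*Proof.* Choose $A$ with $\phi(A)=1$ at which the third derivative of $\phi^2$ is nonzero. This derivative vanishes when one argument is $A$, because the Hessian of $\phi^2$ is homogeneous of degree zero. On $L_A$ it equals $2U$, where $U$ is the restriction of $\nabla^3\phi(A)$ to $L_A$. Hence $U\ne0$.

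There is $v\in L_A$ for which $U(v,\cdot,\cdot)$ is not a multiple of $H_A$ on $L_A$. Otherwise $U(v,a,b)=\lambda(v)H_A(a,b)$ with $\lambda$ linear. Taking $a\ne0$ with $\lambda(a)=0$ and using the symmetry of $U$, we would get
$$\lambda(v)H_A(a,a)=\lambda(a)H_A(v,a)=0$$
for every $v$, and so $U=0$.

Put $B=A+\varepsilon v$. For $b\in L_A$, let $b_\varepsilon=b-\rho A$, where $\rho=O(\varepsilon)$ is chosen to make $b_\varepsilon\in L_B$. Since $H_A(a,A)=0$ and $H_B(a,A)=O(\varepsilon)$, for $a\in L_A$ we have
$$H_A(a,b_\varepsilon)=H_A(a,b),\qquad
H_B(a,b_\varepsilon)=H_A(a,b)-\varepsilon U(v,a,b)+o(\varepsilon).$$
These forms are independent for small $\varepsilon\ne0$. Rescaling $B$ to make $\phi(B)=1$ leaves $L_B$ unchanged and multiplies $H_B$ by a positive number. ∎

**Lemma 3.** *Let $A,B$ be as in Lemma 2, let $c>0$, and put $E_M=\{u\in R^m:u^TW_Mu=c\}$. There are $u_0,u_1,u_2\in E_A\setminus E_B$ and $v_0,v_1\in E_B\setminus E_A$ such that (5) holds with*
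$$a_i=u_iu_i^T-u_0u_0^T,\qquad b=v_1v_1^T-v_0v_0^T .$$

*Proof.* By (3), the two ellipsoids are distinct, so their intersection is nowhere dense in each. Since (5) is an open condition, it suffices to find points on $E_A$ and $E_B$. Suppose there are none. We use the fact that the differences of the matrices $uu^T$, $u\in E_M$, span $L_M$.

Fix $v_0,v_1\in E_B$ with $b\ne0$, and consider on $E_A$ the quadratic forms
$$\alpha(u)=H_A(uu^T,b),\qquad \beta(u)=H_B(uu^T,b).$$
The form $\beta$ is not constant on $E_A$. If it were, $H_B(\cdot,b)$ would vanish on $L_A$ and at $B\notin L_A$, hence everywhere. This contradicts (e), since $0\ne b\in L_B$.

Choose $W_A$-orthogonal points $e,e'\in E_A$ at which $\beta$ is largest and smallest, and put $u(\omega)=e\cos\omega+e'\sin\omega$. For $0<\omega<\pi/2$, the function $\beta(u(\omega))$ strictly decreases through all the nonextreme values of $\beta$. For such $\omega$ and any $u_0\in E_A$,
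$$\beta(u_0)=\beta(u(\omega))\quad\text{implies}\quad\alpha(u_0)=\alpha(u(\omega)). \tag{10}$$
Indeed, otherwise $u_0$ and the two points $u(\omega\pm\eta)$ would satisfy (5) for small $\eta$.

Taking $u_0=u(-\omega)$ in (10) shows that $\alpha(u(\omega))$ has no term in $\sin\omega\cos\omega$. Thus $\alpha=\lambda\beta+\text{const}$ along $u(\omega)$. By (10) and continuity, this identity holds on all of $E_A$. Consequently,
$$H_A(\cdot,b)=\lambda(b)H_B(\cdot,b)\quad\text{on }L_A .$$

Three distinct matrices $vv^T$ with $v\in E_B$ are never collinear. Their differences $b,b',b+b'$ are therefore pairwise independent. The map $b\mapsto H_B(\cdot,b)|_{L_A}$ is injective on $L_B$, by the argument given for $\beta$. Linearity then forces $\lambda(b)=\lambda(b')=\lambda(b+b')$. Hence $\lambda$ is the same for all differences, and $H_A=\lambda H_B$ on $L_A\times L_B$. This contradicts Lemma 2. ∎

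*Proof of Theorem 3.* Fix $0<\delta<\min\{\delta_0,1,Q-1\}$. Take $A,B$ from Lemma 2 and put $N=W_B-W_A$. By (3),
$$\langle N,A\rangle>0>\langle N,B\rangle .$$
Hence some positive combination $C$ of $A$ and $B$ satisfies
$$\langle W_A,C\rangle=\langle W_B,C\rangle=1-\delta/2 .$$
As $B\to A$, we have $C\to(1-\delta/2)A$. Take $B$ so close to $A$ that $A-C$ and $B-C$ are positive definite.

Every positive definite $P$ can be written as $\sum_{i=1}^m w_iw_i^T$ with $w_i^TNw_i=\langle N,P\rangle/m$ (compare Sturm and Zhang, 2003). To obtain the $w_i$, apply $P^{1/2}$ to an orthonormal basis in which $P^{1/2}NP^{1/2}$ has constant diagonal. Given a positive definite $W$ and a number $\mu>0$, place the mass $r_i^{-2}$ at $r_iw_i$, where
$$r_i^2\,w_i^TWw_i=\langle W,P\rangle/\mu .$$
This measure has total mass $\mu$ and second moment matrix $P$. In this way we obtain three measures on $R^m$:

| Measure | Mass | Matrix | Position of the atoms |
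|---|---|---|---|
| $\nu_A$ | $\delta$ | $A-C$ | $u^TW_Au=\frac12<u^TW_Bu$ |
| $\nu_B$ | $\delta$ | $B-C$ | $u^TW_Bu=\frac12<u^TW_Au$ |
| $\nu_C$ | $1-\delta$ | $C$ | $u^TW_Au=u^TW_Bu>1$ |

Put the remaining mass $Q-1-\delta$ at the origin. For $c$ slightly above $1/2$, the condition $u^TW_Au>c$ selects $\nu_B+\nu_C$, whose matrix is $B$. The condition $u^TW_Bu>c$ selects $\nu_A+\nu_C$, whose matrix is $A$.

Now assemble $X$ from disjoint copies of intervals. For each atom $u$, take a copy of $[0,1]$ with constant density equal to the mass of the atom, and with
$$f(x)=u+\eta\,(x,x^3,x^9,\dots,x^{3^{m-1}})^T .$$
On this interval the functions $1$ and $f_if_j$, $i\le j$, are linearly independent. For each of the five vectors $w$ of Lemma 3, take a copy of $[\frac12,2]$ with $\psi=0$ and $f(x)=xw$.

All the inequalities above are strict, and the five radial segments cross their ellipsoids transversally. For small $\eta>0$, the problem therefore satisfies (a)–(c) and has a folded cycle close to $(A,B)$. Apply Theorem 2, using the interval near the origin to preserve $Q$. The mass exchanged in the regime is at most $\delta+\int|\psi'-\psi|\,dx$, which can be made smaller than $\delta_0$. ∎

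**Note.** Fedorov suggested bounding the exchanged mass by a vanishing sequence. Theorem 3 shows that no fixed positive bound excludes these regimes from all problems. Nor are they excluded by retaining nearly all sites, that is, by taking $Q$ close to one.

## 5. The D-criterion in Standard Regression Models

In Theorem 3 the regressors were part of the construction. For the D-criterion they can be the classical ones.

**Theorem 4.** *Take the D-criterion and $f(x)=(1,x,\dots,x^n)^T$ on $[-1,1]$, with $n\ge2$. For every continuously differentiable $g:[-1,1]\to(-1,1)$, there is a continuous density $\psi\ge0$ for which the problem reproduces $g$.*

For $n=1$, Theorem 1 applies instead.

*Proof.* By Theorem 2, it suffices to find a folded cycle. We may work on any interval, because the algorithm commutes with affine changes of $x$.

Put $k_M(x,y)=f^T(x)M^{-1}f(y)$. Then $d(x,M)$ is a positive multiple of $k_M(x,x)$. If $a$ or $b$ belongs to $L_M$, then
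$$H_M(a,b)=\frac{\phi(M)}m\operatorname{tr}(M^{-1}aM^{-1}b).$$
Thus, for $M=A,B$, the number $H_M(a_i,b)$ has the sign of $h_M(p_i)-h_M(p_0)$, where
$$h_M(p)=k_M(p,q_1)^2-k_M(p,q_0)^2 .$$
Conditions F1 and F3 therefore persist under small changes of the two kernels. The spanning condition in F2 is automatic for polynomials.

*The case $n=2$.* For a symmetric design, let $\mu$ and $v$ be the mean and variance of $x^2$. Then
$$k_M(x,y)=1+\frac{xy}{\mu}+\frac{(x^2-\mu)(y^2-\mu)}{v}.$$
In particular, $k_M(x,x)$ is a convex quadratic in $x^2$. It takes equal values at two values of $x^2$ whose sum is $2\mu-v/\mu$.

Place the mass $1/10$ at $0$, the mass $3/10$ at each of $\pm1,\pm2$, and the mass $3/20$ at each of $\pm3$. Consider the following two networks and thresholds.

| Matrix | Network | $\mu$ | $v$ | Values of $x^2$ rejected at the next step |
|---|---|---|---|---|
| $A$ | $0,\pm1,\pm3$ | $3.3$ | $14.01$ | $[1/2,\ 102/55]$ |
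| $B$ | $0,\pm2,\pm3$ | $5.1$ | $7.89$ | $[281/170,\ 7]$ |

Each network selects the other. Take $q_1=-q_0=\sqrt7$. Up to positive factors,
$$h_A(p)=p\,(3.7p^2+1.8),\qquad h_B(p)=p\,(1.9p^2-1.8).$$
Take $p_0=-\sqrt{1/2}$, $p_1=\sqrt{1/2}$ and $p_2=\sqrt{102/55}$. The function $h_A$ is increasing, whereas
$$h_B(p_1)<0<h_B(p_0)<1<h_B(p_2).$$
This proves (5). Spreading the atoms into narrow continuous bumps gives a folded cycle on $[-4,4]$.

*The case $n>2$.* Multiply the density just obtained by $\rho=1-(n-2)\eta$. Add atoms of mass $\eta$ at $R,2R,\dots,(n-2)R$, and include them in both networks. Let $\nu$ be either design of the quadratic cycle, with kernel $k$. The new kernel $k_R$ is the reproducing kernel of the polynomials of degree at most $n$ under the norm
$$\|P\|_R^2=\rho\int P^2\,d\nu+\eta\sum_{j=1}^{n-2}P(jR)^2 .$$

We claim that $k_R\to k/\rho$ coefficientwise as $R\to\infty$. Suppose $\|P\|_R$ is bounded. Then the coefficients $c_i$ of $P$ are bounded, and
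$$\sum_{i=3}^nc_iR^ij^i=O(R^2),\qquad j=1,\dots,n-2 .$$
Inverting this Vandermonde system gives $c_i=O(R^{2-i})$ for $i\ge3$.

This applies to $P=k_R(\cdot,y)$, whose squared norm $k_R(y,y)=\max_P P(y)^2/\|P\|_R^2$ is bounded. Hence every subsequential limit $\bar k$ of $k_R(\cdot,y)$ has degree at most two. Apply the reproducing identity to $w(x)\prod_j(1-x/(jR))$, where $w$ has degree at most two. In the limit it gives $w(y)=\rho\int w\bar k\,d\nu$. Thus $\bar k=k(\cdot,y)/\rho$, which proves the claim.

At the added atoms, the test polynomial
$$P(x)=\Big(\frac{x}{jR}\Big)^3\prod_{i\ne j}\frac{x-iR}{(j-i)R}$$
gives $k_R(jR,jR)\ge1/(\eta+o(1))$. Choose $\eta$ so small that $1/\eta$ exceeds both of the old thresholds for $k(x,x)$, divided by $\rho$. For large $R$, the added atoms are then selected at both steps, while the other selections and (5) persist. Spreading these atoms into narrow bumps gives a folded cycle. ∎

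The exact reproduction of $g$ requires a specially chosen density. The resulting chaos, however, survives small perturbations. Call a problem *chaotic* if the algorithm has cycles of every even length and $T^2$ has a compact invariant set that factors onto the full one-sided shift on two symbols. In that case $T^2$ has topological entropy at least $\log2$.

**Theorem 5.** *Let a problem satisfying (a)–(e) reproduce $g(t)=\frac34\cos4\pi t$. If problems satisfying (a)–(c) converge to it, then all but finitely many of them are chaotic.*

*Proof.* This is a standard horseshoe argument. Write matrices near the arc as $A(t)+e$, where $e$ lies in the kernel of the linear functional that increases along the arc. Fix coordinates in that kernel and put
$$I_1=[-\tfrac12,-\tfrac14],\qquad I_2=[\tfrac14,\tfrac12],\qquad V_j=\{(t,e):t\in I_j,\ |e|_\infty\le r\}.$$
Let $V=V_1\cup V_2$. For small $r$, the set $T(V)$ is disjoint from $V$, and $T^2$ sends $(t,e)\in V$ to a point $(t',0)$ with $|t'-g(t)|<1/8$. By Lemma 1, for large $n$ the set $T_n(V)$ is also disjoint from $V$, and on $V$ we have
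$$T_n^2(t,e)=(t',e'),\qquad |t'-g(t)|<\tfrac14,\quad |e'|_\infty<r .$$
In particular, $t'>1/2$ at one end of each $I_j$ and $t'<-1/2$ at the other.

Given a cyclic word $j_1,\dots,j_k$, consider the equations
$$T_n^2(t_i,e_i)-(t_{i+1},e_{i+1})=0,\qquad (t_i,e_i)\in V_{j_i}.$$
The $t$-component of equation $i$ has opposite signs on the two faces where $t_i$ is extreme. Each $e$-component has opposite signs on the two faces where the corresponding coordinate of $e_{i+1}$ is extreme. The Poincaré–Miranda theorem (see Kulpa, 1997) states that a continuous map of an $N$-dimensional box into $R^N$ has a zero if each component has opposite signs on its own pair of opposite faces. The equations therefore have a solution.

A word of least period $k$ gives a cycle of length exactly $2k$, since the odd iterates lie outside $V$. The points whose forward orbits under $T_n^2$ remain in $V$ form a compact invariant set. Its itineraries form a closed set containing every periodic sequence, and hence every sequence. ∎

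**Corollary 2.** *Under the D-criterion there are chaotic problems of both of the following kinds:*

1. *polynomial regression of any given degree $n\ge2$ on $[-1,1]$, with a strictly positive polynomial density;*
2. *the linear trend $f=(1,x_1,x_2)^T$, with a constant density on a compact connected plane region.*

*Proof.* Take $\psi$ from Theorem 4 for the map $g$ of Theorem 5. For the first statement, approximate $\psi$ uniformly by positive polynomials. For the second, take $n=2$ and put the density $1/(2\eta)$ on
$$X_\eta=\big\{(x_1,x_2):|x_1|\le1,\ |x_2-x_1^2|\le\eta\,(\psi(x_1)+\eta)\big\}.$$
These problems satisfy (a)–(c) and converge to the quadratic regression problem as $\eta\to0$. Theorem 5 applies in both cases. ∎

**Note.** These results do not determine the behaviour of the algorithm for a density given in advance, such as the uniform density on an interval.
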